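# On the Limits of Exact Versions in the Approximation of Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papadimitriou and Yannakakis showed that the Pareto curve of a discrete problem with a fixed number of linear objectives has an FPTAS whenever the *exact version* of the problem (is there a solution of weight exactly $B$?) can be solved in pseudopolynomial time. Their counterexample to the converse disappears once dominated solutions are added to the problem. We ask whether the converse holds up to such *reformulations*, which may add dominated integer vectors and rescale by a polynomially bounded integer, independently of the objectives. Unless P = NP, it does not. We construct a 0-1 problem that has an FPTAS for every fixed number of objectives, and all of whose reformulations have strongly NP-hard exact versions. We then turn to global minimum cut, which also has such an FPTAS. Assuming the Exponential Time Hypothesis, its best unscaled reformulation has an exact version of complexity $N^{\Theta(\log N)}$, where $N$ is the instance size plus $B$. Under the same hypothesis, no subpolynomial scale allows a pseudopolynomial algorithm. Scaling by the cube of the number of edges does allow one.

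## 1. Introduction

Suppose that you are handed a graph with small integer prices on its edges, and a number $B$. You may buy each edge as many times as you like, you must spend exactly $B$, and the edges you buy must include a cut. Can it be done? With an $s$–$t$ path in place of the cut, this is an exercise in dynamic programming. For cuts it is a test case for a basic question in multiobjective optimization.

An *$\epsilon$-approximate Pareto curve* is a set of solutions that matches every feasible solution, in all objectives at once, to within a factor $1+\epsilon$. The standard general tool for constructing one in a discrete linear problem is Theorem 4 of Papadimitriou and Yannakakis [PY]. It turns a pseudopolynomial algorithm for the exact version into an FPTAS for any fixed number of objectives. How far is this condition from being necessary?

It is observed in [PY] that the literal converse fails for SHORTEST SIMPLE PATH, whose exact version contains the Hamiltonian path problem. But this failure is a matter of presentation. If walks are admitted as solutions, no Pareto curve changes, and the exact version becomes pseudopolynomial. Another example is GLOBAL MIN CUT. It has a multiobjective FPTAS by the work of Armon and Zwick [AZ], while its exact version contains MAX CUT, as Chandrasekaran, Chekuri and Zhu [CCZ] recently recalled. This argument, too, says nothing once dominated solutions are added.

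We therefore consider all *reformulations* of a problem. These are the sets of integer vectors that, after division by a common integer $q$ called the *scale*, have the same Pareto curves as the problem under all nonnegative linear objectives. A pseudopolynomial exact algorithm for any one reformulation yields an FPTAS. Does every problem with an FPTAS have such a reformulation?

We show that the answer is no, unless P = NP. There is a 0-1 problem with an FPTAS for every fixed number of objectives, for which the exact version of *every* reformulation is strongly NP-hard (Theorem 1). The problem is built for the purpose, but the obstruction is geometric. An exact query can enforce many inequalities at once if their matrix has bounded *rank*. Doing the same with a bounded number of objectives turns out to require, approximately, bounded *nonnegative rank*.

For GLOBAL MIN CUT the answer depends on the scale. Let $N$ be the instance size plus $B$, and let the graph have $n$ vertices and $m$ edges. Under the Exponential Time Hypothesis (ETH), no reformulation of constant scale has an exact algorithm running in time $N^{o(\log N)}$, and none of scale $n^{o(1)}$ has a pseudopolynomial one (Theorem 2). The first bound is tight, since the question in our opening paragraph can be answered deterministically in time $N^{O(\log N)}$ (Theorem 3). At scale $m^3$, however, there is a pseudopolynomial algorithm. The same holds for every problem whose near-optimal solutions can be listed as efficiently as near-minimum cuts (Theorem 4). Thus the criterion of [PY] does account, after scaling, for the problems solved by the enumeration method of [AZ]. Unless P = NP, the FPTAS in Theorem 1 lies beyond both.

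We know of no earlier lower bound that covers all reformulations of a problem with an FPTAS. The nearest results on cuts concern other problems. Kundu et al. [KN+] study $s$–$t$ cuts of exact weight, parameterized by their size, and Jaffke et al. [JL+] prove a nearly tight quasi-polynomial lower bound for label cuts. The idea of hiding a hard family of solutions inside an easy one is used for matroids by Doron-Arad, Kulik and Shachnai [DKS]. Other borrowed ideas are credited where they appear.

## 2. Reformulations and Exact Versions

In a *0-1 problem*, each instance $x$ determines in polynomial time a ground set $E$ of $m$ elements. It has a nonempty, polynomially recognizable family $F\subseteq\{0,1\}^E$ of solutions. We identify sets with their incidence vectors. Objectives are linear, nonnegative, and to be minimized. The problem *has an FPTAS* if, for every fixed number $k$ of objectives, an $\epsilon$-approximate Pareto curve can be constructed in time polynomial in the input size and $1/\epsilon$.

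Let $q=q(x)$ be a positive integer, polynomially bounded and computable in polynomial time. A *reformulation of scale $q$* assigns to each instance a set $G\subseteq\mathbb N^E$ such that

- **(R1)** $qs\in G$ for every inclusion-minimal $s\in F$;
- **(R2)** every $y\in G$ satisfies $y\ge qs$ for some $s\in F$.

These conditions hold exactly when $G/q$ and $F$ have the same Pareto curve for every list of objectives. (For necessity, take the coordinates as objectives.) The set $G$ need not be efficiently recognizable, but it may not depend on the objectives. The largest choice, $G=qF+\mathbb N^E$, is the *full* reformulation.

The *exact version* asks, given $x$, $w\in\mathbb N^E$ and $B\in\mathbb N$, whether $w\cdot y=B$ for some $y\in G$. Weights above $B$ can be lowered to $B+1$. We therefore measure the input by $N=|x|+B$, and *pseudopolynomial* means polynomial in $N$. Our lower bounds also cover formulations with auxiliary variables, since these can be given weight zero.

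The *budget problem* asks, given $x$, $C\in\mathbb N^{k\times E}$ and $b\in\mathbb N^k$, for a solution $s\in F$ with $Cs\le b$, if one exists. We use the following consequence of [PY, Theorem 2].

**Fact.** *If, for every fixed $k$, the budget problem can be solved in time polynomial in the input size and $\max_i b_i$, then the problem has an FPTAS.*

Indeed, that theorem reduces the construction of the curve to testing a vector of bounds up to a factor $1+\epsilon$. For such a test, put $r=\lceil m/\epsilon\rceil$, and replace each constraint $v\cdot s\le\beta$ by $\sum_e\lfloor rv_e/\beta\rfloor s_e\le r$.

To pass from budgets to exact queries we merge several equations into one. This device is classical [GW] and is used in [PY]. We need a version in which a small right-hand side costs only a small factor.

**Lemma 1** *Given $t\in\mathbb N^k$, one can compute in polynomial time a positive integer vector $a$, with $a\cdot t\le\prod_i(t_i+2)^2$, such that $u=t$ is the only solution of $a\cdot u=a\cdot t$ in $\mathbb N^k$.*

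**Proof:** Write $|u|$ for the sum of the entries of $u$. Let $R_1=1$, $R_{i+1}=(t_i+2)R_i$, and $a_i=R_i+R_{k+1}$. Since $\sum_iR_it_i<R_{k+1}$, we have $a\cdot t<(|t|+1)R_{k+1}\le R_{k+1}^2$. If $a\cdot u=a\cdot t$, it follows that $|u|\le|t|$ and
$$\sum_{i\le k}R_iu_i=\sum_{i\le k}R_it_i+(|t|-|u|)R_{k+1}.$$
Regard $(u_1,\dots,u_k,0)$ as digits with place values $R_1,\dots,R_{k+1}$, and perform all carries out of the first $k$ places. Each carry strictly lowers the digit sum. By uniqueness of mixed radix representations, the result is $(t_1,\dots,t_k,|t|-|u|)$, whose digit sum is at least $|u|$. So no carry took place, and $u=t$. □

**Lemma 2** *Fix a reformulation of scale $q$. Feasibility of the budget problem can be decided with $\prod_i(qb_i+1)$ exact queries on the same instance, each with $B\le\prod_i(qb_i+2)^2$.*

**Proof:** By (R1) and (R2), some $s\in F$ has $Cs\le b$ if and only if some $y\in G$ has $Cy\le qb$. For each integer vector $0\le t\le qb$, take $a$ from Lemma 1 and ask the query $w=a^{T}C$, $B=a\cdot t$. The answer is yes exactly when $Cy=t$ for some $y\in G$. □

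A solution can then be recovered by forbidding elements one at a time, that is, by raising their costs above the budget. Hence a pseudopolynomial exact algorithm for any reformulation gives an FPTAS, even when the entries of $G$ are unbounded.

## 3. A Problem All of Whose Reformulations Are Hard

**Theorem 1** *There is a 0-1 problem that has an FPTAS for every fixed number of objectives, and for which the exact version of every reformulation, at every polynomially bounded scale, is strongly NP-hard.*

An instance is a 3CNF formula with $n\ge2$ variables. Let $M=16n^7$ and $h=nM$. The ground set consists of disjoint *blocks* $E_1,\dots,E_n$, each containing $M$ copies of each of the $2n$ literals. For a truth assignment $z$, let $s^z$ be the set of all copies of true literals. It has $h$ elements in every block. For $j=1,\dots,n$ define
$$\phi_j(e)=(i-j)^2\quad(e\in E_i),\qquad \beta_j=h\sum_{i=1}^n(i-j)^2 .$$
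Thus $\phi_j\cdot y=\beta_j$ for every vector $y$ whose entries sum to $h$ in each block. Call a set $s$ *heavy* if $\phi_j\cdot s>\beta_j$ for some $j$. The family $F$ consists of all heavy sets, together with the sets $s^z$ for which $z$ satisfies the formula. It is polynomially recognizable, and it is nonempty because $E$ is heavy.

### 3.1. The Exact Version

Fix a reformulation $G$ of scale $q$. Let $D$ be the three-row matrix whose column for $e\in E_i$ is $(1,i,i^2)$, and let $t=qh\,(n,\sum_ii,\sum_ii^2)$. By Lemma 1, one exact query with polynomially bounded numbers decides whether $Dy=t$ for some $y\in G$. We claim that such a $y$ exists if and only if the formula is satisfiable.

Let $z$ be a satisfying assignment. No subset of $s^z$ is heavy, and all assignment sets have the same size, so $s^z$ is minimal in $F$. By (R1), $y=qs^z$ lies in $G$, and $Dy=t$.

Conversely, let $y\in G$ satisfy $Dy=t$. Each $\phi_j$ is a linear combination of the rows of $D$, so $\phi_j\cdot y=q\beta_j$ for all $j$. By (R2), $y\ge qs$ for some $s\in F$. Since $\phi_j\ge0$, the set $s$ is not heavy. It therefore comes from a satisfying assignment. This proves the hardness claim.

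### 3.2. The Approximation Scheme

We show that a few budgets can exclude all heavy sets only by nearly spelling out the assignment that they admit. The reason is that the matrix $((i-j)^2)$ has rank at most three but unbounded nonnegative rank [BL]. The next lemma is the usual rectangle-covering argument for this fact (see [Ya]), with room for error.

**Lemma 3** *Let $\gamma_1,\dots,\gamma_n,\lambda_1,\dots,\lambda_n\in\mathbb R_{\ge0}^k$ satisfy $|(i-j)^2-\lambda_j\cdot\gamma_i|\le\eta$ for all $i,j$, where $\eta<1/(4k^2n^2)$. Then $n\le2^k$.*

**Proof:** Discard the coordinates in which all $\gamma_i$ vanish. Rescale each remaining coordinate $r$, preserving inner products, so that $\max_i\gamma_{ir}=1$. Then $\lambda_{jr}\le(n-1)^2+\eta\le n^2$. Let $T_i=\{r:\gamma_{ir}\ge1/(2kn^2)\}$.

If $i\ne j$, then $\lambda_j\cdot\gamma_i\ge1/2$, so some $r$ has $\lambda_{jr}\gamma_{ir}\ge1/(2k)$. This gives $r\in T_i$ and $\lambda_{jr}\ge1/(2k)$. Since $\lambda_{jr}\gamma_{jr}\le\eta$, we get $\gamma_{jr}\le2k\eta<1/(2kn^2)$, and so $r\notin T_j$. The $n$ sets $T_i$ are thus distinct. □

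Given a budget problem with $k$ rows, let $Q=\{y\in[0,1]^E:Cy\le b\}$. Write $C_e$ for the column of $e$.

**Lemma 4** *Suppose that $n>2^k$, and that $Q$ contains $s^z$ but no heavy set. If the entries of $y\in Q$ sum to $h$ in every block, then $\sum_{e\in E_i}|y_e-s^z_e|<M/2$ for some $i$.*

**Proof:** A vertex of $Q$ has at most $k$ fractional coordinates. Rounding them down gives a set in $Q$, which is not heavy. Hence $\phi_j$ is at most $\beta_j+kn^2$ throughout $Q$.

Let $p=(y+s^z)/2$ and $u_e=|y_e-s^z_e|/2$. Then $\phi_j\cdot p=\beta_j$. Moreover, $p+d\in Q$ whenever $Cd\le0$ and $|d_e|\le u_e$ for all $e$. Therefore
$$\max\{\phi_j\cdot d:\ Cd\le0,\ -u\le d\le u\}\le kn^2 .$$
By linear programming duality there is a $\lambda_j\in\mathbb R^k_{\ge0}$ with
$$\sum_eu_e\,|\phi_j(e)-\lambda_j\cdot C_e|\le kn^2. \tag{1}$$

Suppose that the conclusion fails, so that $\sum_{e\in E_i}u_e\ge M/4$ for all $i$. Let $\gamma_i$ be the average of the columns $C_e$, $e\in E_i$, weighted by $u_e$. Restricting (1) to $E_i$ and using the triangle inequality gives
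$$|(i-j)^2-\lambda_j\cdot\gamma_i|\le\frac{4kn^2}{M}=\frac{k}{4n^5}<\frac1{4k^2n^2},$$
where the last step uses $k<n$. This contradicts Lemma 3. □

The budget problem can now be solved as follows.

1. For each $j$, maximize $\phi_j\cdot s$ over all $s\in\{0,1\}^E$ with $Cs\le b$, using the knapsack dynamic program on $\prod_i(b_i+1)$ states. If a heavy set is found, return it.
2. If $n\le2^k$, settle the question by trying all assignments.
3. Otherwise, use linear programming to find a $y\in Q$ whose entries sum to $h$ in every block. If there is none, report infeasibility.
4. For each block $E_i$, form an assignment $z^i$ by making a variable true when $y$ sums to more than $M/2$ on the copies of its positive literal in $E_i$. If some $z^i$ satisfies the formula and has $Cs^{z^i}\le b$, return $s^{z^i}$. Otherwise report infeasibility.

Suppose that Step 3 is reached and that $s^z\in Q$ for a satisfying assignment $z$. Then $y$ exists. In the block supplied by Lemma 4, the copies of a true literal carry more than $M/2$, and those of a false literal carry less than $M/2$. So $z^i=z$, and the algorithm is correct. For fixed $k$ its running time is polynomial in the input size and $\max_ib_i$. By the Fact in Section 2, this completes the proof of Theorem 1. □

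Two variations are worth recording.

First, approximate reformulations do not help. Suppose that (R1) only promises a vector $y\le(1+\delta)qs$ in $G$, where $\delta<1/\max_j\beta_j$, an inverse polynomial. The formula is then satisfiable exactly when some $y\in G$ has $\phi_j\cdot y<q(\beta_j+1)$ for all $j$. This condition depends only on $Dy$. It also bounds $Dy$ polynomially, because $\phi_1+\phi_2\ge1$ on every element. So polynomially many exact queries still decide satisfiability.

Second, the theorem holds for maximization as well, with maximal solutions in (R1) and the inequality reversed in (R2). Replace each solution $s$ by $\mathbf 1-s$. Lower bounds with small coefficients become budgets with small coefficients. The map $y\mapsto q\mathbf 1-y$ takes reformulations of the new problem to reformulations of the old one.

## 4. The Global Minimum Cut Problem

An instance of GLOBAL MIN CUT is a connected undirected graph with $n\ge2$ vertices and $m$ edges. Its solutions are the cuts, viewed as edge sets. For every fixed $k$ the budget problem can be solved in polynomial time [AZ], so there is an FPTAS.

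### 4.1. The Lower Bound

We use the following consequence of ETH [IPZ]: for some $\delta>0$, 3-COLORING on $\nu$ vertices cannot be solved in time $O(2^{\delta\nu})$.

**Theorem 2** *Assume ETH, and consider any reformulation of* GLOBAL MIN CUT.

*(a) If its scale is bounded by a constant, its exact version cannot be solved in time $N^{o(\log N)}$.*

*(b) If its scale is $n^{o(1)}$, its exact version has no pseudopolynomial algorithm.*

**Proof:** We encode the search for a $d$-clique with $d+2$ budgets, all but two of which equal 1. Let $\Gamma$ be a graph on $\{0,\dots,p-1\}$, where $p,d\ge2$. Let $g(a,b)=0$ if $ab$ is an edge of $\Gamma$, and $g(a,b)=1$ otherwise. In particular $g(a,a)=1$.

Take $d$ internally disjoint paths with the same two endpoints, the $i$th being $v_{i,0},\dots,v_{i,p}$. The edge $v_{i,a}v_{i,a+1}$ has *number* $a$. For all $i<j$ and $1\le a,b<p$, add a *cross edge* $v_{i,a}v_{j,b}$. (Graphs of this kind are a standard way of expressing pairwise interactions as cuts [Is].)

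The first $d$ budgets allow at most one edge from each path. A cut that meets them must separate the endpoints. Otherwise it would cross each path an even number of times, hence not at all, and one of its sides would be empty. So these cuts correspond to tuples $(\ell_1,\dots,\ell_d)\in\{0,\dots,p-1\}^d$ of edge numbers, one side being $\{v_{i,a}:a\le\ell_i\}$.

We next define a cost $f$. The cross edge $v_{i,a}v_{j,b}$ costs
$$W(a,b)=2-g(a,b)+g(a-1,b)+g(a,b-1)-g(a-1,b-1),$$
which is symmetric and lies in $\{0,\dots,4\}$. Telescoping gives
$$\sum_{a=1}^{\ell}\sum_{b=1}^{\ell'}W(a,b)=2\ell\ell'-g(\ell,\ell')+g(\ell,0)+g(0,\ell')-g(0,0).$$
An edge whose ends have side indicators $\xi,\zeta\in\{0,1\}$ is cut $\xi+\zeta-2\xi\zeta$ times. Hence the cross edges between paths $i$ and $j$ contribute
$$2g(\ell_i,\ell_j)-4\ell_i\ell_j+U(\ell_i)+U(\ell_j),$$
where
$$U(\ell)=\sum_{a=1}^{\ell}\sum_{b=1}^{p-1}W(a,b)-2g(\ell,0)+g(0,0)\le4p^2 .$$
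Let $K=4dp^2$, and let each path edge with number $a$ cost $K-2a^2-(d-1)U(a)\ge0$. The total cost of the cut is then
$$f=dK+2\sum_{i<j}g(\ell_i,\ell_j)-2\Big(\sum_i\ell_i\Big)^2 .$$

For $\Lambda\in\{0,\dots,dp\}$, the last two budgets are $\sum_i\ell_i\le\Lambda$ and $f\le dK-2\Lambda^2$. (For the first of these, each path edge costs its number.) Together they force $\sum_{i<j}g(\ell_i,\ell_j)=0$, so the $\ell_i$ form a $d$-clique. Conversely, a $d$-clique meets all the budgets with $\Lambda=\sum_i\ell_i$.

By Lemma 2, the existence of a $d$-clique is decided by exact queries on a graph with $n=d(p-1)+2$ vertices. Both the number of queries and their size $N$ are at most
$$(q+2)^{2d+4}(dp)^{O(1)}, \tag{2}$$
where the hidden constant is absolute.

Now take an instance of 3-COLORING with $\nu$ vertices, and split them into $d$ groups of size at most $\lceil\nu/d\rceil$. Let the vertices of $\Gamma$ be the proper colorings of single groups, padded with isolated vertices to $p=d\,3^{\lceil\nu/d\rceil}$. Join compatible colorings of different groups. The $d$-cliques of $\Gamma$ correspond to the 3-colorings.

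For (a), take $d=\lceil\sqrt\nu\rceil$. Then (2) is $2^{O(\sqrt\nu)}$, and an $N^{o(\log N)}$ algorithm solves 3-COLORING in time $2^{o(\nu)}$.

For (b), fix $d$. For large $\nu$ we have $(q+2)^{2d+4}\le p$. A pseudopolynomial algorithm thus solves 3-COLORING in time $O(p^c)=O(3^{c\nu/d})$, with $c$ independent of $d$. A large enough $d$ contradicts ETH. □

### 4.2. A Matching Algorithm

For the rest of the paper, given weights $w$, let $S$ be the set of nonnegative integer combinations of the $w_e$. For integers $\sigma,\tau$, write $\sigma\preceq\tau$ if $\tau-\sigma\in S$. This relation is transitive, and such inequalities can be added. The set $S\cap[0,B]$ can be tabulated by dynamic programming.

Put $a_e=qw_e$ and $a(Y)=\sum_{e\in Y}a_e$. Call a solution $Y$ *good* if $a(Y)\preceq B$. The exact version of the full reformulation asks whether a good solution exists.

We look for a good cut by contracting edges, in the spirit of Karger and Stein [KS]. The difficulty is that $\preceq$ is only a partial order, so weights do not tell us which edges are safe to contract. The next lemma lets one guessed number do this job. Its first step is the pigeonhole argument on subset sums known from integer Carathéodory bounds [ES].

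**Lemma 5** *Let $Y\subseteq E$ satisfy $a(Y)\le B$. There are a random subset $X\subseteq Y$, and numbers $\pi_e\ge0$ with $\sum_{e\in Y}\pi_e\le\log_2(B+1)$, such that for every $e\in Y$ and every integer $\sigma$,*
$$\Pr\big[\sigma\preceq a(X)\ \text{ and }\ \sigma+a_e\not\preceq a(X)\big]\le4\pi_e .$$

**Proof:** Let the elements of $Y$ arrive at independent uniform times in $[0,1]$. Let $Z(t)$ be the sum of $a_e$ over the elements that have arrived by time $t$. Call $e$ *new* if $a_e\not\preceq a(P_e)$, where $P_e$ is the set of elements that arrive before $e$. Let $\pi_e$ be the probability that $e$ is new.

The new elements have distinct subset sums. Otherwise there are disjoint sets $I,J$ of new elements, not both empty, with $a(I)=a(J)$. Let $e$ be the last element of $I\cup J$ to arrive, say $e\in I$. Then $a_e\preceq a(I)=a(J)\preceq a(P_e)$, a contradiction. So there are at most $\log_2(B+1)$ new elements, which gives the bound on $\sum_e\pi_e$.

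Choose $\theta$ uniformly in $[0,1/2]$, independently of the arrivals. Let $X$ be the set of elements that have arrived by time $\theta$.

Fix $e$ and $\sigma$. For $R\subseteq Y$, let $\psi_R(u)$ be the probability that $a_e\not\preceq a(R')$, where $R'$ contains each element of $R$ independently with probability $u$. This quantity is nonincreasing in both $R$ and $u$. Conditioning on the arrival time of $e$ gives $\pi_e=\int_0^1\psi_{Y\setminus e}(u)\,du$.

Let $T$ be the first time at which $\sigma\preceq Z(T)$, with $T=\infty$ if there is none. The event in the lemma implies $T\le\theta$ and $a_e\not\preceq Z(\theta)-Z(T)$. Its probability is therefore at most
$$2\int_0^{1/2}\Pr\big[T\le\tfrac12\ \text{ and }\ a_e\not\preceq Z(T+u)-Z(T)\big]\,du. \tag{3}$$

Let $R(t)$ be the set of elements that arrive after time $t$. Condition on the arrivals up to the stopping time $T$, where $T\le1/2$. Each element of $R(T)$ then falls in $(T,T+u]$ independently with probability $u/(1-T)\ge u$. So the conditional probability of the event in (3) is at most $\psi_{R(T)}(u)$. Whenever $T\le1/2$ we have $R(T)\supseteq R(1/2)\setminus e$. The integrand is thus at most
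$$\mathbf E\big[\psi_{R(1/2)\setminus e}(u)\big]=\psi_{Y\setminus e}(u/2).$$
Hence (3) is at most $4\int_0^{1/4}\psi_{Y\setminus e}(u)\,du\le4\pi_e$. □

**Theorem 3** *At every scale, and in particular at scale 1, the exact version of the full reformulation of* GLOBAL MIN CUT *can be solved deterministically in time $(B+2)^{O(\log n)}|x|^{O(1)}$.*

**Proof:** Let $L=8\lceil\log_2(B+2)\rceil$. The following recursive procedure searches for a good cut in a contraction $H$ of the input graph. Loops are deleted, parallel edges are kept, and $\preceq$ always refers to the original weights. Let $n'$ be the number of vertices of $H$.

1. If $n'\le8L$, try all cuts and stop.
2. If the edges at some vertex form a good cut, return it. Otherwise fix an order of the edges at each vertex.
3. For each integer $\beta$ with $0\preceq\beta\preceq B$, do the following.
   - Each vertex adds up the numbers $a_e$ along its list, and *picks* the first edge at which the running sum fails to be $\preceq\beta$.
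   - Take a spanning forest of the picked edges, and split it into $2L$ groups of nearly equal size.
   - For each choice of $L$ groups, contract their edges and recurse.

Every vertex does pick an edge. The empty sum is $\preceq\beta$, while the full sum is not, since otherwise Step 2 would have succeeded. The forest therefore has at least $n'/2$ edges, and each group has at least $\lfloor n'/(4L)\rfloor\ge n'/(8L)$. So each recursive call has at most $7n'/8$ vertices. It has at least two, because part of the forest is not contracted.

The recursion has depth $O(\log n)$ and branches at most $(B+1)4^L$ ways, and Step 1 examines at most $2^{8L}$ cuts. This gives the time bound.

Every cut returned is a good cut of the input graph. Conversely, suppose that $H$ has a good cut $Y$ and that Step 3 is reached. Take $\beta=a(X)$ from Lemma 5, and note that $0\preceq\beta\preceq a(Y)\preceq B$. An endpoint of $e\in Y$ picks $e$ only if $\sigma\preceq\beta$ and $\sigma+a_e\not\preceq\beta$, where $\sigma$ is the sum over the edges before $e$ in its list. This $\sigma$ does not depend on $\beta$. As each edge has two endpoints, the expected number of picked edges in $Y$ is at most $8\sum_e\pi_e\le L$.

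For some $\beta$, then, at most $L$ groups meet $Y$. Contracting $L$ of the other groups preserves the cut $Y$. By induction, a good cut is found. □

### 4.3. The Effect of Scaling

Say that a 0-1 problem is *enumerable* if, given positive integer costs and an integer $\alpha\ge1$, all solutions of cost at most $\alpha$ times the minimum can be listed in time $(m+1)^{O(\alpha)}$ times a polynomial in the input size. GLOBAL MIN CUT is enumerable, since there are $n^{O(\alpha)}$ such cuts [KS], and cuts can be listed in order of cost with polynomial delay [VY].

At a large scale, the order $\preceq$ can be approximated well enough by a single linear cost. This rests on the following lemma.

**Lemma 6** *Let $w_e$, $e\in Y$, be positive integers with sum $b$, where $1\le|Y|\le m$. There are numbers $\pi_e>0$, with $\sum_e\pi_e\le1+\log_{m+1}b$, such that for each $e\in Y$ some $y\in\mathbb N^Y$ satisfies $w\cdot y=m^2b$ and $y_e\ge m^2/(2\pi_e)$.*

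**Proof:** Call a nonzero vector $r\in\mathbb Z^Y$ a *short relation* if $w\cdot r=0$ and all $|r_e|\le m$. Let $I\subseteq Y$ be a maximal set that contains the support of no short relation. The combinations of the $w_e$, $e\in I$, with coefficients in $\{0,\dots,m\}$ are distinct. Hence $(m+1)^{|I|}\le mb+1$, and $|I|\le1+\log_{m+1}b$.

For each $f\in Y\setminus I$ there is a short relation $r^f$ supported in $I\cup\{f\}$, and it is nonzero at $f$. These relations are linearly independent. Let $P$ be the set of nonnegative points of $\mathbf 1+\operatorname{span}\{r^f\}$. It is a polytope, because $w\cdot z=b$ on it. The affine space has codimension $|I|$, so each vertex of $P$ has at most $|I|$ nonzero coordinates.

Write $\mathbf 1$ as the mean of a random vertex, and let $\pi_e$ be the probability that its coordinate $e$ is nonzero. Then $\sum_e\pi_e\le|I|$, and for each $e$ some vertex $z$ has $z_e\ge1/\pi_e$. For this vertex write
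$$\tfrac{m^2}{2}(z+\mathbf 1)=m^2\,\mathbf 1+\sum_f\lambda_fr^f,$$
and round each $\lambda_f$ to a nearest integer. Every coordinate changes by at most $m^2/2$. The result is an integer vector $y\ge m^2z/2$ with $w\cdot y=m^2b$. □

**Theorem 4** *For every enumerable 0-1 problem, and in particular for* GLOBAL MIN CUT, *the full reformulation of scale $q=m^3$ has a pseudopolynomial exact version.*

**Proof:** Let $\alpha=\lceil3+2\log_{m+1}(B+1)\rceil$. For each $b\in\{0,\dots,B\}$ proceed as follows. Let $\mu_e$ be the largest $\mu\in\{1,\dots,q\}$ with $\mu w_e\preceq m^2b$, and give $e$ the cost $c_e=\lceil q/\mu_e\rceil$. If there is no such $\mu$, let $c_e=m+1$. List the solutions whose cost is at most $\alpha$ times the minimum, and accept if one of them is good. Since $(m+1)^{O(\alpha)}$ is polynomial in $m$ and $B$, this takes pseudopolynomial time.

Suppose that $Y$ is good, and consider the round with $b=w(Y)$. Every solution $s$ of cost at most $m$ is good. Indeed, each $e\in s$ satisfies $qw_e\preceq c_e\mu_ew_e\preceq c_em^2b$. Adding these, and using $b\in S$, gives
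$$q\,w(s)\preceq m^3b=q\,w(Y)\preceq B .$$
So the algorithm accepts if the minimum cost is at most $m$.

Otherwise it suffices to show that $c(Y)\le\alpha m$, for then $Y$ is on the list. Elements of weight zero have cost 1. If $Y$ has other elements, apply Lemma 6 to them. Each has $\mu_e\ge\min\{q,\,m^2/(2\pi_e)\}$, and therefore $c_e\le1+2m\pi_e$. Hence $c(Y)\le m+2m\sum_e\pi_e\le\alpha m$. □

Theorems 3 and 4 rely on the repeated elements that the full reformulation allows. We do not know whether some 0-1 reformulation of GLOBAL MIN CUT attains the bound of Theorem 3. Nor do we know whether scale $m^{\delta}$ suffices in Theorem 4 for every $\delta>0$.
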